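\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof of an inexact proximal MM method for nonconvex composite image reconstruction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the inexact proximal majorization-minimization (MM) method of Li, Pan and Zeng. Their main theorem states that a bounded sequence of iterates has finite length and converges to a stationary point, provided that a certain potential function has the Kurdyka--{\L}ojasiewicz (KL) property. We give a short, self-contained proof. The KL inequality is applied at a point built from a proximal point of the objective function. There the linearizations in the potential are exact, and the potential equals the current objective value. As a result, no nonconvex chain rule or second derivative is needed, and the step lengths are bounded directly by a telescoping sum. The proof uses the KL property at a single accumulation point, and it also works when this property is assumed for the objective function itself.
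\end{abstract}

\noindent\textbf{Key words.} composite optimization; inexact proximal MM method; KL property; proximal point; finite length

\section{Introduction}\label{sec1}

An image corrupted by impulse noise is often restored by minimizing a concave penalty of the absolute residuals plus one or more regularizers. Li, Pan and Zeng \cite{LPZ24} brought many such models, including total variation deblurring and factorized low rank inpainting, into the form
\begin{equation}\label{model}
 \min_{x\in\X}\ \Theta(x):=\vartheta(|F(x)|)+\nu\psi(T(x))+\lambda h(x).
\end{equation}
Here $\X$ is a Euclidean space, $\nu,\lambda>0$, and $|\cdot|$ acts entrywise. The following assumption is in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] $h:\X\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), convex and bounded below.
\item[(ii)] $F:\mathcal O\to\R^{m\times n}$ and $T:\mathcal O\to\R^{p\times q}$ have locally Lipschitz derivatives on an open set $\mathcal O\supset\dom h$.
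\item[(iii)] $\psi:\R^{p\times q}\to\R$ is convex and bounded below, and $\vartheta(z)=\sum_{i,j}\theta(z_{ij})$. The function $\theta$ is concave with a locally Lipschitz derivative on an open interval containing $\R_+$, and satisfies $\theta(0)=0$ and $\theta'\ge0$ on $\R_+$.
\end{enumerate}
\end{assumption}

The method of \cite{LPZ24} approximately minimizes a strongly convex model of $\Theta$ in each step. Its main convergence result \cite[Theorem 4.6]{LPZ24} asserts that the iterates have finite length and tend to a stationary point of \eqref{model}. In addition to Assumption \ref{ass}, that result requires the iterates to be bounded, $F$ and $T$ to be $C^2$, $h$ to be locally Lipschitz relative to its domain, and a potential function $\Xi(x,z,t)$ to be a KL function. The potential is obtained from $\Theta(x)$ by linearizing $F$ and $T$ at $z$ and adding $\frac{\widehat\gamma}{2}\|x-z\|^2+t^2$; see \eqref{Xi}.

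The difficulty is that $\Theta$ need not have a small subgradient at the iterates, so the scheme of Attouch, Bolte and Svaiter \cite{ABS13} does not apply directly. A common remedy is to work with an auxiliary function, such as the value function of the subproblem \cite{BP16,Pauwels16}, the forward-backward envelope \cite{BPR20}, or a merit function with a squared slack variable (see \cite{BOPR23} and the references there). The proof in \cite{LPZ24} is of this kind. It evaluates $\Xi$ with $x$ the exact solution of the subproblem and $z$ the current iterate. It must then compute $\partial\Xi$ by a chain rule involving second derivatives, estimate one of its elements, and compare $\Xi$ from both sides with two consecutive objective values. The abstract result \cite[Theorem 5]{BOPR23} takes such estimates as its hypotheses.

A second line of work keeps the objective and moves the point. Drusvyatskiy, Ioffe and Lewis \cite{DIL21} showed by Ekeland's principle that an iterate with small model decrease lies close to a nearly stationary point. Proximal points serve the same purpose in \cite{DD19}. The closest work to ours is that of Xu, Li and Pong \cite{XLP26}, who build on \cite{ASSS23} and prove a general KL convergence theorem in terms of approximate subgradients. It also allows approximate descent and diminishing stepsizes, and its tools include a Br{\o}ndsted--Rockafellar-type theorem, the uniformized KL property, and a KL rule for separable sums. It is stated for a globally weakly convex KL function. To use it here, one would still have to localize $\Theta$, transfer the KL property from $\Xi$ to $\Theta$, and establish estimates like those of Proposition \ref{prop-descent} below.

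\subsection{Main contribution}

We prove \cite[Theorem 4.6]{LPZ24} by applying the KL inequality of $\Xi$ at the point
\[
 w^k=\Big(y^k,\ y^k,\ \sqrt{\Theta(x^k)-\Theta(y^k)}\Big),
\]
where $y^k$ is a proximal point of $\Theta$ at the iterate $x^k$. The nearby point and the slack variable come from the works above, and the concluding summation is the classical one of \cite{AMA05,ABS13}. Our contribution is this choice of $w^k$, which has three consequences.
\begin{itemize}
\item[(i)] The first two components of $w^k$ agree, so the linearization error vanishes there to first order, and a subgradient of $\Xi$ can be read off from the minimality of $y^k$. This replaces the subdifferential formulas and the estimates in \cite[Lemmas 2.3 and 4.4, Propositions 2.4 and 4.5]{LPZ24}. The exact solutions of the subproblems are never used.

\item[(ii)] We have $\Xi(w^k)=\Theta(x^k)$ exactly, so each step length is bounded by a telescoping difference, with no recursion between consecutive steps. The inequality that controls $y^k$ also gives stationarity. Neither the outer semicontinuity result \cite[Lemma 2.9]{LPZ24} nor the uniformized KL property \cite[Lemma 6]{BST14} is needed.

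\item[(iii)] The hypotheses become weaker. Assumption \ref{ass} and the KL property at one accumulation point suffice, and $\widehat\gamma\ge0$ is arbitrary (Theorem \ref{thm-main}). A few more lines allow the KL property to be imposed on $\Theta$ instead (Corollary \ref{cor-Theta}).
\end{itemize}
The only outside results used are textbook facts of calculus and convex analysis.

Section \ref{sec2} collects the definitions and a Taylor estimate, and Section \ref{sec3} recalls the algorithm. The convergence proof is in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Notation and preliminaries}\label{sec2}

All norms are Euclidean (Frobenius for matrices), $\B(x,\delta)$ is the closed ball with center $x$ and radius $\delta$, and $\mathcal I$ is the identity on $\X$. We write $\nabla F(x)$ for the adjoint of $F'(x)$, and $\circ$ for the entrywise product.

Adding constants to $\psi$ and $h$ affects neither the algorithm nor any hypothesis or conclusion, so \emph{we assume that $\psi\ge0$ and $h\ge0$}. We set $\Theta=\infty$ outside $\mathcal O$. Then $\Theta\ge\lambda h\ge0$ and $\dom\Theta=\dom h$. Moreover $\Theta$ is lsc: this is clear on $\mathcal O$, and elsewhere it follows from $\Theta\ge\lambda h$ because $h$ is lsc and infinite there.

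\subsection{Stationary points and the KL property}

Let $f$ be an extended real-valued function on a Euclidean space, finite at $x$. Following \cite[Definition 8.3]{RW98}, we write $v\in\widehat\partial f(x)$ if
\[
 f(x')\ge f(x)+\langle v,x'-x\rangle+o(\|x'-x\|)\quad\text{as }x'\to x.
\]
The limiting subdifferential $\partial f(x)$ consists of all limits of vectors $v^i\in\widehat\partial f(x^i)$ with $x^i\to x$ and $f(x^i)\to f(x)$. It contains $\widehat\partial f(x)$, and for convex $f$ both sets are the usual subdifferential. Two facts are immediate from the definition. Adding a differentiable function to $f$ translates $\widehat\partial f(x)$ by its gradient, and
\begin{equation}\label{touch}
 f_1\ge f_2\text{ near }x\ \text{ and }\ f_1(x)=f_2(x)\in\R
 \quad\Longrightarrow\quad \widehat\partial f_2(x)\subset\widehat\partial f_1(x).
\end{equation}
The next two definitions are those used in \cite{LPZ24}.

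\begin{definition}
The set $\mathcal S^*$ of stationary points of \eqref{model} consists of all $x\in\dom h$ with
\begin{equation}\label{stat}
 0\in\nabla F(x)\big[\nabla\vartheta(|F(x)|)\circ\partial|F(x)|\big]+\nu\nabla T(x)\partial\psi(T(x))+\lambda\partial h(x),
\end{equation}
where $\partial|F(x)|$ is the subdifferential of the entrywise $\ell_1$-norm at $F(x)$.
\end{definition}

\begin{definition}\label{def-KL}
Let $\partial f(\overline w)\ne\emptyset$. The function $f$ has the KL property at $\overline w$ if there are $\eta>0$, a neighborhood $\mathcal V$ of $\overline w$, and a continuous concave $\varphi:[0,\eta)\to\R_+$, of class $C^1$ on $(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
\[
 \varphi'(f(w)-f(\overline w))\dist(0,\partial f(w))\ge1
 \quad\text{whenever } w\in\mathcal V\text{ and }0<f(w)-f(\overline w)<\eta.
\]
The property holds with exponent $\tau\in[0,1)$ if $\varphi(s)$ can be taken to be a multiple of $s^{1-\tau}$. A KL function is one that has the KL property wherever $\partial f$ is nonempty.
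\end{definition}

\subsection{Local linearization of composite functions}

For $z\in\mathcal O$ and $x\in\X$, put $\ell_F(x;z):=F(z)+F'(z)(x-z)$, define $\ell_T$ in the same way, and let
\begin{align*}
 g(z)&:=\vartheta(|F(z)|)+\nu\psi(T(z)),\\
 g_1(x;z)&:=\vartheta(|\ell_F(x;z)|)+\nu\psi(\ell_T(x;z)),\\
 g_2(x;z)&:=\vartheta(|F(z)|)+\big\langle\nabla\vartheta(|F(z)|),|\ell_F(x;z)|-|F(z)|\big\rangle+\nu\psi(\ell_T(x;z)).
\end{align*}
Thus $\Theta=g+\lambda h$ on $\mathcal O$. The concavity of $\vartheta$ gives $g_2\ge g_1\ge0$, and $g_2(\cdot;z)$ is convex because $\theta'\ge0$ on $\R_+$. The potential function of \cite{LPZ24} is
\begin{equation}\label{Xi}
 \Xi(x,z,t):=g_1(x;z)+\lambda h(x)+\frac{\widehat\gamma}{2}\|x-z\|^2+t^2
 \quad\text{for }(x,z,t)\in\X\times\mathcal O\times\R_+,
\end{equation}
with $\Xi=\infty$ elsewhere. In \cite{LPZ24} the constant $\widehat\gamma$ is a large number that depends on the run of the algorithm. Here it is any fixed nonnegative number. Observe that $\Xi(x,x,t)=\Theta(x)+t^2$ for $t\ge0$.

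\begin{lemma}\label{lem-taylor}
For each $\overline x\in\mathcal O$ there are $\delta,\beta>0$ such that $\B(\overline x,2\delta)\subset\mathcal O$ and
\begin{equation}\label{taylor}
 |g_i(x;z)-g(x)|\le\beta\|x-z\|^2\quad\text{for all }x,z\in\B(\overline x,2\delta)\text{ and }i=1,2.
\end{equation}
\end{lemma}
\begin{proof}
Take any $\delta>0$ with $\B(\overline x,2\delta)\subset\mathcal O$. All estimates below are uniform for $x,z$ in this ball. Since $F'$ and $T'$ are Lipschitz on it, $F(x)-\ell_F(x;z)$ and $T(x)-\ell_T(x;z)$ are $O(\|x-z\|^2)$. As $\vartheta(|\cdot|)$ and $\psi$ are Lipschitz on bounded sets, the case $i=1$ follows. Next, $g_1-g_2$ is a first-order Taylor remainder of $\vartheta$, whose gradient is Lipschitz on bounded subsets of $\R_+^{m\times n}$. Its increment $|\ell_F(x;z)|-|F(z)|$ has norm at most $\|F'(z)(x-z)\|$. Hence $g_1-g_2=O(\|x-z\|^2)$, which gives the case $i=2$.
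\end{proof}

\begin{lemma}\label{lem-sub}
Let $x\in\dom h$ and $v\in\widehat\partial\Theta(x)$. Then $(v,0,2t)\in\partial\Xi(x,x,t)$ for all $t\ge0$. If $v=0$, then $x\in\mathcal S^*$.
\end{lemma}
\begin{proof}
By \eqref{taylor}, $\Xi(x',z',t')\ge\Theta(x')+(t')^2-\beta\|x'-z'\|^2$ near $(x,x,t)$, with equality at that point. So \eqref{touch} gives the first claim. Likewise $g_2(\cdot;x)+\lambda h\ge\Theta-\beta\|\cdot-x\|^2$ near $x$, with equality at $x$. Thus $v$ is a subgradient at $x$ of the convex function $g_2(\cdot;x)+\lambda h$. The subdifferential of this function at $x$ is the set in \eqref{stat}, by the rule $\partial[f_1(A\cdot+b)+f_2](x)=A^*\partial f_1(Ax+b)+\partial f_2(x)$ for linear $A$, finite convex $f_1$ and proper convex $f_2$ \cite[Theorems 23.8 and 23.9]{Roc70}.
\end{proof}

\section{Inexact proximal MM algorithm}\label{sec3}

In the above notation, \cite[Algorithm 3.1]{LPZ24} reads as follows.

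\begin{algo}[iPMM]\label{iPMM}
Fix $\varrho>1$, $0<\underline\gamma<\overline\gamma$, $\overline\mu>0$, a sequence $\{\mu_k\}\subset(0,\overline\mu]$ and a starting point $x^0$. At iteration $k$, pick $\gamma_{k,0}\in[\underline\gamma,\overline\gamma]$ and run the following trials for $j=0,1,\ldots$, with $\gamma_{k,j}:=\varrho^j\gamma_{k,0}$.
\begin{itemize}
\item[(a)] Pick a self-adjoint operator $\mathcal Q_{k,j}$ with $\gamma_{k,j}\mathcal I\preceq\mathcal Q_{k,j}\preceq\varrho\gamma_{k,j}\mathcal I$, and form
\[
 \Theta_{k,j}(x):=g_2(x;x^k)+\lambda h(x)+\tfrac12\big\langle x-x^k,\mathcal Q_{k,j}(x-x^k)\big\rangle.
\]
Find a point $x^{k,j}$ such that
\begin{equation}\label{inexact}
 \Theta_{k,j}(x^{k,j})<\Theta(x^k),\qquad
 \Theta_{k,j}(x^{k,j})-\min\Theta_{k,j}\le\frac{\mu_k}{2}\big[\Theta(x^k)-\Theta_{k,j}(x^{k,j})\big].
\end{equation}
\item[(b)] If $\Theta(x^{k,j})\le\Theta_{k,j}(x^{k,j})$, accept the trial: set $j_k:=j$, $\Theta_k:=\Theta_{k,j}$ and $x^{k+1}:=x^{k,j}$, and pass to iteration $k+1$.
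\end{itemize}
\end{algo}

\begin{remark}
As in \cite{LPZ24}, the analysis concerns an infinite sequence $\{x^k\}$ produced by Algorithm \ref{iPMM}. By \eqref{inexact}, $x^k\in\dom h$ for $k\ge1$. Dropping the first iterate if necessary, we assume that $x^0\in\dom h$ too. Each $\Theta_{k,j}$ is strongly convex with modulus $\underline\gamma$, and $\Theta_{k,j}(x^k)=\Theta(x^k)$.
\end{remark}

\section{Convergence analysis of Algorithm \ref{iPMM}}\label{sec4}

Write
\[
 d_k:=\Theta(x^k)-\Theta(x^{k+1}),\qquad \kappa:=1+\overline\mu/2,\qquad c_1:=\sqrt{8\kappa/\underline\gamma}.
\]
Since $0\le\Theta(x^{k+1})\le\Theta_k(x^{k+1})<\Theta(x^k)$, the values $\Theta(x^k)$ decrease strictly to a limit $\varpi^*$, and $d_k\to0$. The first proposition contains everything else that we need from the algorithm. Its local bound on the backtracking parameter follows the idea of \cite[Lemma 4.1]{Pauwels16}.

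\begin{proposition}\label{prop-descent}
\leavevmode
\begin{itemize}
\item[(i)] For every $k$, $\|x^{k+1}-x^k\|\le c_1\sqrt{d_k}$.
\item[(ii)] For each $\overline x\in\mathcal O$ there are $\delta,L>0$ such that, whenever $x^k\in\B(\overline x,\delta)$,
\begin{equation}\label{key}
 \Theta(x^k)\le\Theta(y)+L\|y-x^k\|^2+\kappa d_k\quad\text{for all }y\in\X.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{inexact} and step (b), $\Theta(x^k)-\min\Theta_k\le\kappa[\Theta(x^k)-\Theta_k(x^{k+1})]\le\kappa d_k$. That is,
\begin{equation}\label{gap}
 \Theta(x^k)\le\Theta_k(y)+\kappa d_k\quad\text{for all }y\in\X.
\end{equation}

\noindent\textbf{(i)} Both $\Theta_k(x^k)$ and $\Theta_k(x^{k+1})$ are at most $\Theta(x^k)$. At $y=(x^k+x^{k+1})/2$, strong convexity therefore gives $\Theta_k(y)\le\Theta(x^k)-(\underline\gamma/8)\|x^{k+1}-x^k\|^2$. Insert this in \eqref{gap}.

\smallskip
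\noindent\textbf{(ii)} Take $\delta,\beta$ from Lemma \ref{lem-taylor}, enlarge $\beta$ so that $\beta\delta^2\ge\Theta(x^0)$, and let $x^k\in\B(\overline x,\delta)$. For any trial with $\gamma_{k,j}\ge2\beta$,
\[
 g_2(x^{k,j};x^k)+\lambda h(x^{k,j})+\beta\|x^{k,j}-x^k\|^2\le\Theta_{k,j}(x^{k,j})<\Theta(x^k)\le\beta\delta^2.
\]
As $g_2,h\ge0$, we get $\|x^{k,j}-x^k\|\le\delta$. By \eqref{taylor} the left side is then at least $\Theta(x^{k,j})$, so the trial is accepted. Hence $\gamma_{k,j_k}\le\widetilde\gamma:=\max\{\overline\gamma,2\varrho\beta\}$.

Put $L:=\beta+\varrho\widetilde\gamma/2$. If $\|y-x^k\|\le\delta$, then $\Theta_k(y)\le\Theta(y)+L\|y-x^k\|^2$ by \eqref{taylor}, and \eqref{key} follows from \eqref{gap}. Otherwise \eqref{key} holds because $L\|y-x^k\|^2\ge\beta\delta^2\ge\Theta(x^k)$.
\end{proof}

\begin{proposition}\label{prop-stat}
Every accumulation point $x^*$ of $\{x^k\}$ satisfies $\Theta(x^*)=\varpi^*$, $x^*\in\mathcal S^*$ and $0\in\partial\Xi(x^*,x^*,0)$.
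\end{proposition}
\begin{proof}
Since $\Theta$ is lsc, $\Theta(x^*)\le\varpi^*$, and so $x^*\in\dom h\subset\mathcal O$. Use \eqref{key} with $\overline x=x^*$ along a subsequence converging to $x^*$ to obtain
\[
 \Theta(x^*)\le\varpi^*\le\Theta(y)+L\|y-x^*\|^2\quad\text{for all }y\in\X.
\]
This shows that $0\in\widehat\partial\Theta(x^*)$ and, with $y=x^*$, that $\Theta(x^*)=\varpi^*$. Now apply Lemma \ref{lem-sub}.
\end{proof}

\subsection{Global convergence}

We now construct the point at which the KL inequality will be applied. The next lemma is an elementary relative of \cite[Corollary 5.4]{DIL21} and \cite[Lemma 2.2]{XLP26}.

\begin{lemma}\label{lem-prox}
Let $L>0$ and $c_2:=(1+4L)\sqrt{\kappa/L}+\sqrt{8\kappa}$. For every $k$ satisfying \eqref{key}, there are $y^k\in\dom h$, $v^k\in\widehat\partial\Theta(y^k)$ and $t_k\ge0$ with
\begin{equation}\label{prox}
 \Theta(y^k)+t_k^2=\Theta(x^k)\quad\text{and}\quad \|y^k-x^k\|+\|v^k\|+2t_k\le c_2\sqrt{d_k}.
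\end{equation}
\end{lemma}
\begin{proof}
The function $\Theta+2L\|\cdot-x^k\|^2$ is proper, lsc and coercive, so it has a minimizer $y^k$. Then $v^k:=4L(x^k-y^k)\in\widehat\partial\Theta(y^k)$. The minimality of $y^k$ and \eqref{key} give
\[
 2L\|y^k-x^k\|^2\le\Theta(x^k)-\Theta(y^k)\le L\|y^k-x^k\|^2+\kappa d_k.
\]
Let $t_k$ be the square root of the middle term. Then $L\|y^k-x^k\|^2\le\kappa d_k$ and $t_k^2\le2\kappa d_k$, which yields \eqref{prox}.
\end{proof}

\begin{theorem}\label{thm-main}
Under Assumption \ref{ass}, let $x^*$ be an accumulation point of $\{x^k\}$ such that $\Xi$ has the KL property at $(x^*,x^*,0)$. Then
\[
 \sum_{k=0}^{\infty}\|x^{k+1}-x^k\|<\infty\quad\text{and}\quad x^k\to x^*\in\mathcal S^*.
\]
In particular, if $\{x^k\}$ is bounded and $\Xi$ is a KL function, then $\{x^k\}$ has finite length and converges to a stationary point of \eqref{model}.
\end{theorem}
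\begin{proof}
By Proposition \ref{prop-stat}, $x^*\in\mathcal S^*$ and $r_k:=\Theta(x^k)-\Theta(x^*)$ decreases strictly to $0$. Take $\delta,L$ from Proposition \ref{prop-descent} (ii) with $\overline x=x^*$. Whenever $x^k\in\B(x^*,\delta)$, take $y^k,v^k,t_k$ from Lemma \ref{lem-prox} and set $w^k:=(y^k,y^k,t_k)$. With $w^*:=(x^*,x^*,0)$, Lemma \ref{lem-sub} and \eqref{prox} give
\[
 \Xi(w^k)-\Xi(w^*)=r_k\quad\text{and}\quad \dist(0,\partial\Xi(w^k))\le\|v^k\|+2t_k\le c_2\sqrt{d_k}.
\]

Let $\eta,\mathcal V,\varphi$ be given by the KL property at $w^*$. By \eqref{prox}, $\|w^k-w^*\|\le2\|x^k-x^*\|+2c_2\sqrt{d_k}$. Since $d_k\to0$, there are $\epsilon\in(0,\delta]$ and $k_0$ such that $r_{k_0}<\eta$, and $w^k\in\mathcal V$ for all $k\ge k_0$ with $x^k\in\B(x^*,\epsilon)$. For these $k$, the KL inequality at $w^k$ yields
\begin{equation}\label{KL}
 c_2\,\varphi'(r_k)\sqrt{d_k}\ge1.
\end{equation}
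Combining this with Proposition \ref{prop-descent} (i), $d_k=r_k-r_{k+1}$ and the concavity of $\varphi$, we get
\begin{equation}\label{tele}
 \|x^{k+1}-x^k\|\le c_1\sqrt{d_k}\le c_1c_2\,\varphi'(r_k)\,d_k\le c_1c_2\big[\varphi(r_k)-\varphi(r_{k+1})\big].
\end{equation}

For $k\ge k_0$, put $e_k:=\|x^k-x^*\|+c_1c_2\varphi(r_k)$. If $e_k\le\epsilon$, then \eqref{tele} applies and gives $e_{k+1}\le e_k$. Since $\liminf_k e_k=0$, it follows that $e_k\to0$. Thus $x^k\to x^*$ and \eqref{tele} holds for all large $k$. Summing \eqref{tele} proves that the length is finite.

For the last assertion, a bounded sequence has an accumulation point $x^*$, and $\partial\Xi(x^*,x^*,0)\ne\emptyset$ by Proposition \ref{prop-stat}. A KL function $\Xi$ therefore has the KL property at $(x^*,x^*,0)$.
\end{proof}

The last assertion contains \cite[Theorem 4.6]{LPZ24}, so our proof of that theorem is complete. We add two by-products. The first removes the potential function from the hypotheses. It could also be obtained with the KL rule of \cite[Corollary 2.1]{XLP26}, but a direct argument is short.

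\begin{corollary}\label{cor-Theta}
The conclusion of Theorem \ref{thm-main} also holds if the KL property is assumed for $\Theta$ at $x^*$ instead of for $\Xi$ at $(x^*,x^*,0)$.
\end{corollary}
\begin{proof}
Let $\eta,\mathcal V,\varphi_0$ be given by the KL property of $\Theta$ at $x^*$. Choose $\epsilon$ and $k_0$ as before, now requiring $y^k\in\mathcal V$. It suffices to prove \eqref{KL} for the concave function $\varphi(s):=2\varphi_0(s/2)+2\sqrt s$, whose derivative is $\varphi_0'(s/2)+s^{-1/2}$. If $t_k^2\ge r_k/2$, then $c_2\sqrt{d_k}\ge2t_k\ge\sqrt{r_k}$. Otherwise $\Theta(y^k)-\Theta(x^*)=r_k-t_k^2\in(r_k/2,r_k]$, and the KL inequality at $y^k$ gives
\[
 1\le\varphi_0'(r_k-t_k^2)\|v^k\|\le c_2\,\varphi_0'(r_k/2)\sqrt{d_k}.
\]
In both cases \eqref{KL} holds.
\end{proof}

The second is the usual rate estimate (compare \cite{AB09}). It recovers the rates for objective values in \cite[Corollary 4.7]{LPZ24} and gives rates for the iterates as well.

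\begin{corollary}
Let the KL property in Theorem \ref{thm-main} or Corollary \ref{cor-Theta} hold with exponent $\tau\in[0,1)$.
\begin{itemize}
\item[(i)] If $\tau\le1/2$, then $\Theta(x^k)-\Theta(x^*)$ and $\|x^k-x^*\|$ are $O(\zeta^k)$ for some $\zeta\in(0,1)$.
\item[(ii)] If $\tau>1/2$, then $\Theta(x^k)-\Theta(x^*)=O\big(k^{-\frac1{2\tau-1}}\big)$ and $\|x^k-x^*\|=O\big(k^{-\frac{1-\tau}{2\tau-1}}\big)$.
\end{itemize}
\end{corollary}
\begin{proof}
Put $\sigma:=\max\{\tau,1/2\}$. In both settings, \eqref{KL} and \eqref{tele} hold for all large $k$ with a function $\varphi$ satisfying $\varphi'(s)=O(s^{-\sigma})$ as $s\downarrow0$. By \eqref{KL}, there is $c>0$ with $d_k\ge c\,r_k^{2\sigma}$ for all large $k$. Summing \eqref{tele} gives $\|x^k-x^*\|\le c_1c_2\varphi(r_k)=O(r_k^{1-\sigma})$. If $\sigma=1/2$, then $r_{k+1}\le(1-c)r_k$, which proves (i). If $\sigma=\tau>1/2$, the convexity of $s\mapsto s^{1-2\tau}$ gives
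\[
 r_{k+1}^{1-2\tau}-r_k^{1-2\tau}\ge(2\tau-1)r_k^{-2\tau}d_k\ge(2\tau-1)c,
\]
and summation proves (ii).
\end{proof}

\section{Conclusion}\label{sec5}

We gave a short proof of the convergence theorem of Li, Pan and Zeng for the inexact proximal MM method, under weaker hypotheses. The algorithm enters the proof only through the decrease of the objective values and the two inequalities of Proposition \ref{prop-descent}. One bounds the step length. The other gives stationarity in the limit and, through a single proximal point, the subgradient estimate required by the KL inequality. The same proof therefore applies to any descent method for \eqref{model} that satisfies these two inequalities.

\end{document}
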